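# Truthful Partition of QoS Requirements: A Square-Root Law for Deterministic Mechanisms

Claude

*Autonomous unpublished manuscript*

***Abstract*—An end-to-end delay bound has to be divided among the providers on a path or a multicast tree. When their cost functions are known, the problem has a fully polynomial approximation scheme. We study the case where each function is private and the mechanism must be deterministic and truthful. Let delays be integers up to $D$, let costs be arbitrary nonincreasing functions with integer values up to $H$, and put $N=\min\{D,H\}$. Even with two providers, approximation ratio $\rho$ requires $\Omega(N/\rho^2)-O(1)$ bits of communication. Without incentives, $O(\log^2(DH)/\epsilon)$ bits give ratio $1+\epsilon$. We construct a non-VCG mechanism for paths and trees that matches the lower bound up to factors polynomial in $\log(DH)$ and in the number of providers. For cost functions given by circuits, it attains ratio $\sqrt H$ in polynomial time, up to the same factors, while ratio $H^{1/2-\delta}$ is impossible unless P = NP.**

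***Index Terms*—Approximation algorithms, communication complexity, differentiated services, mechanism design, multicast, quality of service (QoS).**

## I. Introduction

A connection that needs a delay guarantee usually crosses several administrative domains, and tighter guarantees cost each domain more. The QoS partition problem asks how to divide the end-to-end bound among the domains at minimum total cost.Raz and Shavitt [15] solved this problem without convexity assumptions, for both paths and multicast trees. They gave an exact distributed algorithm that passes a number of values proportional to the delay bound over every link. They also gave fully polynomial approximation schemes, which Lorenz *et al.* [10] later accelerated.

These algorithms trust the figures that the providers supply. A provider that can profit from misreporting has no reason to cooperate. The exact algorithm can be protected by Vickrey–Clarke–Groves (VCG) payments, but the rounding that makes approximation efficient destroys this protection.

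For example, let two domains split 100 ms as either $(40,60)$ or $(60,40)$, and round costs up to powers of two. The second domain has cost 6 at 40 ms and cost 2 at 60 ms. If the corresponding costs of the first domain are 9 and 7, it is assigned 60 ms. If they are 15 and 9, it is assigned 40 ms. Honesty in the first case requires the premium for 40 ms to be at most 2, and in the second case at least 6.

This paper shows that no deterministic method avoids the difficulty, and determines how large the resulting loss is. Write $\Lambda=\log_2(4DH)$. The table gives the best ratio for a fixed number $n\ge2$ of providers on a path, where $\tilde\Theta$ and $\tilde O$ hide powers of $\Lambda$.

| Resource | Without incentives | Deterministic and truthful |
|---|---|---|
| $C$ bits of communication, $\mathrm{poly}(\Lambda)\le C\le N$ | $1+\epsilon$ | $\tilde\Theta(\sqrt{N/C})$ |
| Polynomial time, costs given by circuits | $1+\epsilon$ | $\tilde O(\sqrt H)$, and not $H^{1/2-\delta}$ unless P = NP |

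Thus the loss is exponential in the length of the numbers involved. Any constant ratio requires nearly as much communication as the exact optimum. The communication lower bound also holds for distributions over truthful mechanisms, provided the number of bits is bounded for every outcome of the coins.

When the providers report explicit lists of service classes, our mechanism runs in polynomial time and has ratio polynomial in $n$ and $\Lambda$. It remains truthful when both the delays and the prices on a list are private.

Efficient truthful mechanisms have a large literature. Nisan and Ronen [12] showed that, for a broad class of cost minimization problems, a truthful VCG-based mechanism is either optimal or arbitrarily bad. Their result leaves other mechanisms open. Briest *et al.* [2] obtained truthful approximation schemes for agents with a single private price. Minooei and Swamy [11] treated multiparameter facility location and vertex cover.

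With two providers, our problem is the procurement of $D$ identical units from two sellers. The closest earlier bounds concern selling identical units to maximize welfare. There, ratio 2 cannot be beaten efficiently by two-bidder mechanisms that allocate every unit [9], or by scalable mechanisms [6], while randomization gives approximation schemes [5], [17]. We impose neither restriction. Our objective is different, however, and we do not settle the welfare question.

For combinatorial auctions, the published communication gaps between truthful and unrestricted protocols that we know of are constant factors [1], [16]; see [14] for a recent account. A gap polynomial in the number of items is known for public projects [13]. To our knowledge, no tight tradeoff between truthful approximation and communication was known for QoS partition or multi-unit procurement.

Three of our techniques come from earlier work. Letting a player report its own menu in order to build a fooling set is due to Dobzinski [4]. Hiding a search problem in a large menu is due to Dobzinski [3] and Dobzinski and Vondrák [7]. Designing a separate menu for each player and then proving feasibility appears in [6], [17]. The new ingredients are Lemma 1, which forces one provider's menu to copy the small jumps of the other's cost function, and the mechanism of Section IV.

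Section II sets up the model, and Section III proves the lower bounds. Section IV constructs the mechanism for paths, and Section V carries it over to multicast trees. Section VI gives the polynomial-time implementations.

## II. Model

There are $n$ links, each owned by a different provider. Provider $i$ has a nonincreasing cost function
$$c_i:\{0,\dots,D\}\to\{0,\dots,H\}.$$
The positive integers $D,H$ and the topology are public.

On a path, a *partition* is a vector $x\in\{0,\dots,D\}^n$ with $\sum_i x_i\le D$. On a multicast tree, this inequality must hold along every path from the root to a leaf. The cost of $x$ is $\sum_i c_i(x_i)$, and the minimum cost is $\mathrm{OPT}$.

### A. Mechanisms

*Definition 1:* A deterministic *mechanism* maps reported cost functions to a partition and to a payment for each provider. A provider's utility is its payment minus its true cost. The mechanism is *truthful* if an honest report maximizes each provider's utility, whatever the other reports are. It has *ratio* $\rho$ if its partition always costs at most $\rho\cdot\mathrm{OPT}$.

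*Definition 2:* A *universally truthful* mechanism is a distribution over deterministic truthful mechanisms. Its ratio is measured by the expected cost.

Fix the reports of all providers but one. Two reports of that provider that lead to the same delay must lead to the same payment, or one of them would not be optimal for its own type. The provider therefore faces a *menu* of delays and payments, and receives an entry of maximum utility.

### B. Access to the Cost Functions

We consider four forms of access.

1. *Communication.* The providers run a protocol on a shared blackboard [8]. Our lower bounds require only that each provider learn its own delay. Our protocols also announce the payments.
2. *Value queries.* The mechanism asks for values $c_i(t)$.
3. *Circuits.* Each provider submits a Boolean circuit that is promised to compute a cost function. Every circuit for the true function must be an optimal report, and payments are output as rationals. This is a form of the general cost functions of [15, Sec. VIII].
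4. *Lists.* Each provider submits (delay, cost) pairs, one of them with delay 0, which are read as a step function. These are the discrete cost functions of [15].

Without incentives, a provider need only announce where its cost first falls to zero or to each power of $1+\epsilon$. This takes $O(\Lambda^2/\epsilon)$ bits, and binary search finds the points. The scheme of [15] can then be applied to the resulting lists.

## III. Hardness Results

It suffices to treat two providers in series, Alice and Bob. In a longer path, or a tree of height at least two, choose two links on a common root–leaf path and give all other links zero cost.

Let $x$ be Alice's delay and $f(x)$ her cost. Let $D-z$ be Bob's delay and $g(z)$ his cost. Then $f$ is nonincreasing, $g$ is nondecreasing, and feasibility means $x\le z$.

### A. Menus Must Copy Jumps

Let $\rho\ge1$ and $s\ge1$ be integers. Put $\lambda=8\rho$ and $K=4\lambda^2s$, and assume $s\le D$ and $K<H$. For each position $0\le a<D$, define
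$$
f_a(x)=\begin{cases}H&x<a\\3&x=a\\0&x>a,\end{cases}
\qquad
g_a(z)=\begin{cases}0&z\le a\\3\lambda&z>a.\end{cases}
$$
For each set $S$ of $s$ positions, define
$$
g_S(z)=4\lambda\,|\{a\in S:a<z\}|,
\qquad
f_*(x)=\begin{cases}K&x<D\\0&x=D.\end{cases}
$$

Fix a deterministic truthful mechanism. Call the position $a$ *sound* if the input $(f_a,g_a)$ gives $z\le a$. Call the set $S$ *sound* if the input $(f_*,g_S)$ gives $x=D$.

*Claim 1:* If a deterministic mechanism has ratio $\rho$, all positions and sets are sound. If a universally truthful mechanism has ratio $\rho$, each position and each set is sound with probability at least $7/8$.

*Proof:* On $(f_a,g_a)$ the optimum is at most 3, while $z>a$ costs at least $3\lambda$. On $(f_*,g_S)$ the optimum is at most $4\lambda s$, while $x<D$ costs at least $\lambda\cdot4\lambda s$. Since $\lambda=8\rho$, the first statement is immediate, and the second follows from Markov's inequality. □

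For a sound set $S$, let $X_S$ be the set of delays on Alice's menu when Bob reports $g_S$. Let $\pi_S(x)$ be her payment for $x\in X_S$. Soundness gives $D\in X_S$. Define her *premium*
$$
P_S(a)=\max\{\pi_S(x):x\in X_S,\ x\ge a\}-\pi_S(D).
$$
This function is nonincreasing, and $P_S(D)=0$. Also $P_S(0)\le K$, because the type $f_*$ receives $D$.

*Lemma 1:* Let $S$ be sound and let $a\in S$ be sound. Then the input $(f_a,g_S)$ gives $x=a$, and
$$
P_S(a)=\pi_S(a)-\pi_S(D)\ge P_S(a+1)+3 .
$$

*Proof:* Keep Alice's report at $f_a$. Let $z'\le a$ be Bob's outcome when he reports $g_a$, and let $z$ be his outcome when he reports $g_S$. Adding the truthfulness inequalities of these two types cancels the payments and gives
$$
g_S(z)-g_S(z')\le g_a(z)-g_a(z')\le3\lambda .
$$
If $z>a$, the left side is at least $4\lambda$. Hence $z\le a$, and feasibility forces $x\le a$ on $(f_a,g_S)$.

A delay $x<a$ would give Alice utility at most $\pi_S(D)+K-H$. This is less than her utility $\pi_S(D)$ from the delay $D$. So $x=a$. Since she does not prefer any larger delay, $\pi_S(a)-3\ge\pi_S(x')$ for all $x'\in X_S$ with $x'>a$. □

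The jump at $a$ may be a negligible part of the optimum on $(f_a,g_S)$. The mechanism must respect it nevertheless, because Bob can pretend that it is his only cost.

*Lemma 2:* Let $S$ be sound and let $f(D)=0$. On the input $(f,g_S)$:

1. if $f(x)>P_S(x)$ for all $x<D$, then Alice receives $D$;
2. if Alice receives $D$, then $f(a)\ge P_S(a)$ for all $a$.

*Proof:* In the first case, a delay $x<D$ gives utility at most $\pi_S(D)+P_S(x)-f(x)<\pi_S(D)$. In the second, every $x\in X_S$ with $x\ge a$ satisfies $\pi_S(x)-\pi_S(D)\le f(x)\le f(a)$. □

For a sound set $S$, define
$$
h_S(x)=\lfloor P_S(x)\rfloor+1\quad(x<D),\qquad h_S(D)=0 .
$$
This is a valid cost function, since $h_S\le P_S+1\le K+1\le H$. By Lemma 2, Alice receives $D$ on $(h_S,g_S)$.

### B. Communication

By the *transcript of $S$* we mean the transcript of the protocol on $(h_S,g_S)$.

*Lemma 3:* For every transcript there is a set $J$ of at most $K+1$ positions that contains all sound elements of all sound sets with that transcript.

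*Proof:* Choose one sound set $S$ with the transcript; if there is none, take $J=\emptyset$. Let
$$J=\{a<D:h_S(a)>h_S(a+1)\}.$$
The function $h_S$ is monotone with integer values in $[0,K+1]$, so $|J|\le K+1$.

Let $T$ be any sound set with the same transcript. By the rectangle property of protocols, $(h_S,g_T)$ and $(h_T,g_S)$ also have this transcript. Alice therefore receives $D$ on both. Lemma 2 gives $h_S\ge P_T$ and $h_T\ge P_S$. For a sound $a\in T$, Lemma 1 now yields
$$
\begin{aligned}
h_S(a)&\ge P_T(a)\ge P_T(a+1)+3\ge h_T(a+1)+2\\
&\ge P_S(a+1)+2\ge h_S(a+1)+1 .
\end{aligned}
$$
Thus $a\in J$. □

*Theorem 1:* Let $\rho\ge1$ be an integer. On a path with at least two links, every deterministic truthful mechanism with ratio $\rho$ uses at least
$$
\frac{N}{2^{13}\rho^2}-2
$$
bits in the worst case. The same holds for universally truthful mechanisms, with the worst case taken over inputs and coin tosses.

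*Proof:* Let $B=128\lambda^2=2^{13}\rho^2$ and $s=\lfloor N/B\rfloor$. We may assume $s\ge1$. Then $K<Bs\le N$, as required in Section III-A.

Split the first $Bs$ positions into $s$ blocks of size $B$. Form $S$ by choosing one position from each block, uniformly and independently. For any $J$ with $|J|\le K+1\le5\lambda^2s$, independence gives
$$
\mathbb E\,16^{|S\cap J|}\le e^{15|J|/B}\le e^{75s/128}\le2^s .
$$
By Markov's inequality,
$$
\Pr\bigl[\,|S\cap J|\ge s/2\,\bigr]\le2^{-s}. \tag{1}
$$

Call $S$ *useful* if it is sound and at least half of its elements are sound. By Claim 1 and Markov's inequality, each fixed $S$ is useful with probability at least $1-\frac18-\frac14>\frac12$ over the coins. Fix coins for which at least half of the sets are useful.

By Lemma 3 and (1), the useful sets with any one transcript form at most a $2^{-s}$ fraction of all sets. Hence there are at least $2^{s-1}$ transcripts, and one of them has at least $s-1$ bits. □

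*Corollary 1:* Suppose the $n$ providers of a path talk only to their neighbors, and the traffic between each adjacent pair forms a two-party protocol between the two sides. Then a deterministic truthful mechanism with integer ratio $\rho$ sends at least $(n-1)\lfloor N/(2^{13}\rho^2)\rfloor$ bits in total on some input.

*Proof:* Put Alice and Bob at the two ends, and use $(h_S,g_S)$ for the random $S$ above. All sets and positions are sound. At each of the $n-1$ cuts, every transcript has probability at most $2^{-s}$, by Lemma 3 and (1). Transcripts are prefix-free, so their mean length is at least their entropy, which is at least $s$. Sum over the cuts. □

The exact distributed algorithm of [15] sends $O(nD)$ numbers. For $H\ge D$, a deterministic truthful protocol of constant ratio can therefore save only a factor of the order of the word length.

### C. Queries and Circuits

Let the mechanism be deterministic with ratio $\rho$, and take $S=\{0,\dots,s-1\}$. For $U\subseteq S$, obtain $h^U$ from $h_S$ by subtracting 2 at every point of $U$.

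*Lemma 4:* The function $h^U$ is a valid cost function. On $(h^U,g_S)$, Alice receives $D$ if and only if $U$ is empty.

*Proof:* By Lemma 1, $h_S(a)\ge h_S(a+1)+3$ for $a\in S$. So $h^U$ is nonincreasing and nonnegative. For $a\in U$ we have $h^U(a)<P_S(a)$. Now apply Lemma 2. □

*Theorem 2:* On a path with at least two links, a deterministic truthful mechanism with integer ratio $\rho$ makes at least $\min\{D,\lfloor(H-1)/(256\rho^2)\rfloor\}$ value queries in the worst case.

*Proof:* Let $s$ be this number, so that $K<H$. If the run on $(h_S,g_S)$ did not query Alice at some $a\in S$, it would give the same output on $(h^{\{a\}},g_S)$. This contradicts Lemma 4. □

*Theorem 3:* Fix $0<\delta<1/2$. Unless P = NP, no deterministic truthful polynomial-time mechanism for costs given by circuits has ratio $H^{1/2-\delta}$, even on a path with two links.

*Proof:* We may take $\delta$ rational. Given a Boolean formula $\psi$ on $m$ variables, set
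$$
D=s=2^m,\quad q=\left\lceil\frac{m+11}{2\delta}\right\rceil,\quad H=2^q,\quad \rho=2^{\lceil(1/2-\delta)q\rceil}.
$$
Then $K=256\rho^2s\le2^{m+10}H^{1-2\delta}<H$.

Fix standard circuits of size $\mathrm{poly}(m)$ for $f_a$, $g_a$, $f_*$ and $g_S$. The proofs of Lemmas 1, 2 and 4 apply to these reports unchanged.

By Lemma 1, $P_S(a)$ is Alice's payment on $(f_a,g_S)$ minus her payment on $(f_*,g_S)$. It can therefore be computed from $a$ in time $\mathrm{poly}(m)$. Let $U$ be the set of satisfying assignments of $\psi$, read as integers. We can build a circuit for $h^U$ in polynomial time. By Lemma 4, one run on $(h^U,g_S)$ decides whether $\psi$ is satisfiable. □

## IV. Approximations

We now construct the matching mechanism for a path. Assume $c_i(D)=0$ for all $i$. Subtracting $c_i(D)$ from $c_i$ does not affect the provider's preferences, and adding it back can only improve the ratio.

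For real $v\ge0$, define
$$
d_i(v)=\min\{t:c_i(t)\le v\},\qquad r_i(v)=D-\sum_{j\ne i}d_j(v).
$$
Thus $r_i(v)$ is the room left for provider $i$ when each of the others may spend $v$. It is nondecreasing in $v$, may be negative, and does not depend on $c_i$.

The difference $r_i(v)-d_i(v)$ is the same for all $i$. It is nonnegative exactly when the vector $d(v)$ is feasible. Since costs are integers, $d(v)=d(0)$ for $v<1$.

### A. Tolls and Fences

A *toll* of size $\beta\ge0$ at a position $a\in\{0,\dots,D\}$ is a charge of $\beta$ for every delay greater than $a$. Each provider is given a collection of tolls that depends only on the other providers' reports. Let $p_i(t)$ be its total charge for delay $t$. We assign it the delay
$$
x_i=\text{the smallest minimizer of }c_i(t)+p_i(t), \tag{2}
$$
and pay it $H-p_i(x_i)$.

An honest report clearly maximizes the provider's utility. That utility is nonnegative, since $p_i(0)=0$ and $c_i(0)\le H$. The work lies in placing the tolls so that the separate choices (2) are jointly feasible and cheap.

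*Claim 2:* If provider $i$ has a toll of size $\beta$ at $a<x_i$, then $c_i(a)>c_i(x_i)+\beta$. Consequently, a toll of size at least $c_i(a)$ at $a$ forces $x_i\le a$. In particular, $x_i\le d_i(0)$ always.

*Proof:* By (2), $c_i(a)+p_i(a)>c_i(x_i)+p_i(x_i)$, and $p_i(x_i)\ge p_i(a)+\beta$. For the last statement, use a toll of size zero. □

Let $E$ be the set of integers in $[0,2D]$ whose binary digits vanish after the leading $\lceil\log_2n\rceil+2$. It contains 0 and all powers of two in $[1,2D]$. Truncating an integer $0\le\sigma\le D$ gives some $e\in E$ with
$$(1-\tfrac1{2n})\,\sigma\le e\le\sigma.$$
Put $\gamma=|E|+1=O(n\Lambda)$.

*Definition 3:* Let $A,F\le D$ be integers, called the *anchor* and the *floor*, and let $F^+=\max\{F,0\}$. Then $\mathrm{Fence}(A,F,\beta)$ consists of a toll of size $\beta$ at $F^+$ and at every position $A-e>F^+$ with $e\in E$.

A fence has at most $\gamma$ tolls, and none lies below its floor.

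*Lemma 5:* Suppose the tolls of provider $i$ include $\mathrm{Fence}(A,F,\beta)$, and let $t\in\{0,\dots,D\}$.

1. If $F\le t\le A$ and $c_i(t)\le\beta$, then $x_i\le t+(A-t)/(2n)$.
2. If $F<x_i\le A$ and $c_i(t)\le c_i(x_i)+\beta$, then $t\ge2x_i-A$.

*Proof:* For part 1, truncate $A-t$ to $e\in E$. There is a toll at $a=A-e$, and $t\le a\le t+(A-t)/(2n)$. Since $c_i(a)\le\beta$, Claim 2 gives $x_i\le a$.

For part 2, put $\sigma=A-x_i$ and suppose $t\le x_i-\sigma-1$. Then $x_i\ge1$, so $F^+<x_i$. Choose a power of two $e$ with $\sigma+1\le e\le2\sigma+1$; it lies in $E$. There is a toll at $a=\max\{A-e,F^+\}$, and $t\le a<x_i$. Claim 2 gives $c_i(t)\ge c_i(a)>c_i(x_i)+\beta$, a contradiction. □

### B. The Mechanism

The mechanism has two parameters, $\kappa\ge2$ and $s\ge1$, both powers of two. A *scale* is a power of two $\tau$ with $1\le\tau<2H$.

> **Mechanism Toll $(\kappa,s)$**
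>
> 1. Each provider $i$ announces $d_i(j\tau/s)$ for every scale $\tau$ and every $j=0,\dots,s$.
> 2. For every scale $\tau$, provider $i$ is given the following tolls.
>    - **T1.** $\mathrm{Fence}(r_i(\tau),\ r_i(\tau/\kappa),\ \tau)$.
>    - **T2.** $\mathrm{Fence}(r_i(\tau),\ r_i(\tau/2),\ \kappa\tau)$.
>    - **T3.** $\mathrm{Fence}(r_i(\nu)+d_b(\nu)-d_b(v),\ r_i(\tau/2),\ \nu)$, for every provider $b\ne i$, every power of two $\nu\in[\tau/(\kappa s),\,\tau/\kappa]$ (possibly below 1), and every multiple $v\in[0,\tau]$ of $\kappa\nu$.
>    - **T4.** Only if $\kappa^2s<H$: a toll of size $\tau/(\kappa s)$ at every position from $\max\{r_i(\tau/2),0\}$ to $D$.
> 3. Each provider announces its delay (2) and is paid $H-p_i(x_i)$.

Every quantity in step 2 is determined by what the providers other than $i$ announced in step 1. In T3, this is because $\kappa\nu$ is a multiple of $\tau/s$.

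The roles of the tolls are as follows. T1 suffices unless one provider $b$ is responsible for nearly all of the cost. In that case, T2 makes $b$ stop close to a steep part of its own cost function. T3 then guides the other providers to fit around every such stopping place. When their costs are too small for step 1 to locate these places, the uniform tolls T4 restrain them instead.

### C. Feasibility

*Lemma 6:* The delays (2) satisfy $\sum_ix_i\le D$. This remains true if arbitrary further tolls are added.

*Proof:* If $d(0)$ is feasible, Claim 2 finishes the proof. Otherwise, let $\tau$ be the least scale for which $d(\tau)$ is feasible. It exists because the largest scale is at least $H$. The vector $d(\tau/2)$ is infeasible, so
$$
d_i(\nu)>r_i(\tau/2)\qquad\text{for all }i\text{ and all }\nu\le\tau/2 . \tag{3}
$$
Put $\mu=\tau/\kappa\le\tau/2$.

Suppose first that $d_i(\tau)>r_i(\mu)$ for all $i$. Apply Lemma 5(1) to T1 with $t=d_i(\tau)$. It gives
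$$x_i\le d_i(\tau)+\frac{D-\sum_jd_j(\tau)}{2n},$$
and these bounds sum to at most $D$.

From now on, let $b$ be a provider with $d_b(\tau)\le r_b(\mu)$. Its fence T1 has a toll of size $\tau$ at $r_b(\mu)$, where its cost is at most $\tau$. Hence
$$
x_b\le r_b(\mu). \tag{4}
$$

We record what T3 achieves. Let $(\nu,v)$ be a pair used in T3 at scale $\tau$, and suppose $y=d_b(v)\le r_b(\nu)$. For each $i\ne b$, the anchor of the corresponding fence exceeds $d_i(\nu)$ by $r_b(\nu)-y\ge0$. By (3), Lemma 5(1) applies with $t=d_i(\nu)$. Summing over $i\ne b$ gives
$$
\sum_{i\ne b}x_i\le D-r_b(\nu)+\frac{r_b(\nu)-y}{2}.
$$
It is therefore enough to find such a pair with
$$
2x_b-r_b(\nu)\ \le\ d_b(v)\ \le\ r_b(\nu). \tag{5}
$$

If $x_b\le d_b(\tau)$, the pair $(\mu,\tau)$ satisfies (5). So assume $x_b>d_b(\tau)$, which implies $c_b(x_b)\le\tau$.

If $x_b\le r_b(0)$, we are done, because $x_i\le d_i(0)$ for all $i\ne b$. Otherwise, by (4), there is a power of two $\nu$ with $1\le\nu\le\mu$ and
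$$
r_b(\nu/2)<x_b\le r_b(\nu). \tag{6}
$$

*Case 1: $\nu\ge\tau/(\kappa s)$.* Let $v$ be the least multiple of $\kappa\nu$ that is at least $c_b(x_b)$. Since $\kappa\nu$ divides $\tau$, we have $v\le\tau$. Thus $(\nu,v)$ is used in T3.

Let $y=d_b(v)$. Then $y\le x_b\le r_b(\nu)$, and
$$c_b(y)\le v\le c_b(x_b)+\kappa\nu.$$
By (6), Lemma 5(2) applies to the fence T2 of provider $b$ at scale $\nu$. It gives $y\ge2x_b-r_b(\nu)$, which proves (5).

*Case 2: $\nu<\tau/(\kappa s)$.* We show that $x_i\le d_i(\nu)$ for every $i\ne b$.

If T4 is present, then by (3) it has a toll larger than $\nu$ at $d_i(\nu)$, and Claim 2 applies.

If T4 is absent, then $\kappa\tau>\kappa^2s\nu\ge H$. So T2 at scale $\tau$ has a toll larger than $H$ at $\max\{r_i(\tau/2),0\}$. This position is at most $d_i(\nu)$ by (3), and Claim 2 applies again.

In both situations, (6) gives $\sum_ix_i\le x_b+D-r_b(\nu)\le D$.

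The argument used only the presence of the listed tolls, so further tolls do not affect it. □

### D. Cost

*Lemma 7:* Let $x^*$ be feasible, and let $W\ge0$ satisfy $c_j(x_j^*)\le W$ for all $j$. Then the tolls T1–T4 charge provider $i$ at most $RW$ for the delay $x_i^*$, where
$$
R=6\gamma\kappa+\frac{8n\gamma(1+\log_2s)}{\kappa}+\frac{4D}{\kappa s}.
$$
The last term is omitted when T4 is absent.

*Proof:* If $u\ge W$, then $d_j(u)\le x_j^*$ for all $j$, so $x_i^*\le r_i(u)$. No toll at or above $r_i(u)$ is then charged for $x_i^*$.

Thus T1 contributes only at scales $\tau<\kappa W$. These scales sum to at most $2\kappa W$, so its contribution is at most $2\gamma\kappa W$.

The other tolls contribute only at scales $\tau<2W$, which sum to at most $4W$. At one such scale, T2 contributes at most $\gamma\kappa\tau$, and T4 at most $D\tau/(\kappa s)$.

In T3 there are at most $n(1+\log_2s)$ choices of $(b,\nu)$. Each has at most $2\tau/(\kappa\nu)$ values of $v$, and each fence has total size at most $\gamma\nu$. So T3 contributes at most $2n\gamma(1+\log_2s)\tau/\kappa$ at scale $\tau$. Adding these bounds proves the lemma. □

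*Theorem 4:* For every power of two $\kappa\ge2$, there is a deterministic truthful mechanism for paths with ratio $O(n^3\Lambda^2\kappa)$ in which each provider sends $O((1+N/\kappa^2)\Lambda^2)$ bits, in two rounds. Honest providers have nonnegative utility.

*Proof:* Let $s$ be the least power of two that is at least $\max\{1,N/\kappa^2\}$. Each provider announces $O(s\Lambda)$ delays, which gives the communication bound. Feasibility is Lemma 6, and the incentive properties were shown after (2).

Let $x^*$ be optimal. By (2) and Lemma 7 with $W=\mathrm{OPT}$,
$$
\sum_ic_i(x_i)\le\sum_i\bigl(c_i(x_i^*)+p_i(x_i^*)\bigr)\le(1+nR)\,\mathrm{OPT}. \tag{7}
$$
If T4 is present, then $N\le\kappa^2s<H$. Hence $N=D$ and $D/(\kappa s)\le\kappa$. So $R=O(n^2\Lambda^2\kappa)$ whether or not T4 is present. □

*Corollary 2:* Fix $n\ge2$. There is a constant $C_0$ such that, for $C_0\Lambda^2\le C\le N$, the best ratio of a deterministic truthful mechanism that uses $C$ bits on a path lies between
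$$\Omega\bigl(\sqrt{N/C}\bigr)\quad\text{and}\quad O\bigl(\Lambda^3\sqrt{N/C}\bigr).$$

*Proof:* For the lower bound, round the ratio up to an integer and apply Theorem 1. For the upper bound, apply Theorem 4 with $\kappa=\Theta(\Lambda\sqrt{N/C})$ and a large enough constant. □

## V. Multicast

The lower bounds already hold for every tree of height at least two. The mechanism extends as well, because the tolls that protect one receiver cannot spoil feasibility for another.

*Theorem 5:* On a multicast tree with $\ell$ leaves, Theorem 4 holds with ratio $O(\ell n^3\Lambda^2\kappa)$ and the same communication.

*Proof:* Perform step 1 once. Perform step 2 separately for each root–leaf path, using only the providers on that path. Give each provider the tolls of all paths that contain it, and then perform step 3.

A provider's tolls still depend only on the other reports, so the incentive properties are unchanged. By Lemma 6, every path meets the delay bound.

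An optimal partition $x^*$ of the tree is feasible on each path. Lemma 7 with $W=\mathrm{OPT}$ therefore gives $p_i(x_i^*)\le\ell R\cdot\mathrm{OPT}$. Conclude as in (7). □

## VI. General and Discrete Cost Functions

So far, each provider has computed (2) itself. With T4 present, this may require inspecting all $D+1$ delays. Without T4, the mechanism can find the delays efficiently.

*Theorem 6:* On a tree with $\ell$ leaves ($\ell=1$ for a path), there are deterministic truthful mechanisms with the following guarantees.

1. With value queries: ratio $O(\ell n^3\Lambda^2\kappa)$ using $(1+H/\kappa^2)\,\mathrm{poly}(n,\Lambda)$ time and queries, for any power of two $2\le\kappa\le2H$.
2. With circuits: ratio $O(\ell n^3\Lambda^2\sqrt H)$ in polynomial time.
3. With lists: ratio $O(\ell n^3\Lambda^2)$ in polynomial time.

*Proof:* In all three parts, let $s$ be the least power of two that is at least $\max\{1,H/\kappa^2\}$. Then T4 is absent and $\log s=O(\Lambda)$. The proof of Theorem 5 gives ratio $O(\ell n^3\Lambda^2\kappa)$.

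For part 1, compute the values $d_i(\cdot)$ by binary search. There are $s\cdot\mathrm{poly}(n,\Lambda)$ tolls. They cut $\{0,\dots,D\}$ into intervals on which $p_i$ is constant. On each interval, $c_i+p_i$ attains its minimum at the right endpoint. Query these endpoints and take the first interval that attains the overall minimum. A binary search within it finds the smallest minimizer.

Part 2 is part 1 with $\kappa=\Theta(\sqrt H)$.

For part 3, take $\kappa=2$. We skip step 1 and read each $d_i(v)$ from the list when it is needed. In T3, fix $\tau$, $b$ and $\nu$. The fence depends on $v$ only through $d_b(v)$, which is a delay on the list of $b$. The values $v$ that give any one listed delay form an interval, so division counts the multiples of $2\nu$ among them. Merging identical fences leaves polynomially many tolls. Finally, since $p_i$ is nondecreasing, the smallest minimizer in (2) is a delay on the list of $i$, and we try them all. □

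Reading all $n(D+1)$ values and applying VCG is always possible. Together with part 1, this matches Theorem 2 up to factors polynomial in $n$ and $\Lambda$. Part 2 shows that the exponent $1/2$ in Theorem 3 is tight.

## VII. Discussion

The approximation schemes for QoS partition discard small changes in a provider's cost. A deterministic truthful mechanism of ratio $\rho$ cannot discard them freely. A jump of order $\rho$ in one cost function must reappear in the other provider's menu, and that menu has room for only $O(\rho^2)$ times as many unit steps as there are jumps. This is the source of the square-root law, and Mechanism Toll shows that the exponent is exact.

Our bounds concern the providers' total cost rather than the total payment. They are tight only up to factors polynomial in $n$ and $\Lambda$. Theorem 1 does not cover mechanisms whose communication is bounded only in expectation, or that are truthful only in expectation.

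For explicit lists we prove no computational lower bound. The most interesting question left by this work is whether a deterministic truthful polynomial-time mechanism can attain a constant ratio in that model.
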